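\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\title{Degree instead of depth: short interactive certificates for low degree
circuits, for Wiedemann's Krylov sequence and for the determinant of sparse
matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Su}{\mathbb{S}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\eq}{\operatorname{eq}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\Sum}{\textsc{Sum}}
\newcommand{\Merge}{\textsc{Merge}}
\newcommand{\Bil}{\textsc{Bilinear}}
\newcommand{\Fold}{\textsc{Fold}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{protocol}{Protocol}

\begin{document}
\maketitle

\begin{abstract}
An interactive certificate lets a Verifier check a result without recomputing
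it. The generic certificate of Goldwasser, Kalai and Rothblum needs no
cryptography and admits a quasi-linear Prover, but its size is proportional to
the depth of the computation.

We show that the depth can be replaced by the logarithm of the degree. Consider
a division-free arithmetic circuit over a large enough field, with $N$ gates,
arbitrary depth, and formal degree known to be at most $D$. We certify its value
with $O(\log(2D)\log^2N)$ field elements and $O(N\log(2D)\log^2N)$ operations
for the Prover. Soundness is unconditional. The Verifier reads the input and
evaluates the multilinear extension of the wiring at one point. He can delegate
this evaluation when a small Boolean circuit describes the wiring. The earlier
route to such a short certificate, by depth reduction, makes the Prover multiply
$N\times N$ matrices.

The same method applies to an $n\times n$ black box matrix, given with its
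transpose, over a field with sufficiently many (order $n^2$) elements.
Wiedemann's Krylov sequence, the determinant, the rank, and the minimal and
characteristic polynomials are certified with $O(\log^2n)$ field elements besides
the result, where earlier black box certificates exchange whole vectors. The
Verifier uses at most two matrix-vector products. The Prover, given the result,
uses an expected $O(n)$ products and $n^{2+o(1)}$ other operations, in linear
memory.
\end{abstract}

\section{Introduction}
We consider long sequential computations over a field $\F$. The model case is
Wiedemann's Krylov sequence $(U^TA^iV)_{i<2n}$ \cite{Wie86}, where
$A\in\F^{n\times n}$ is sparse or structured and a product of $A$ or $A^T$ by a
vector costs at most $\mu$ operations. The general case is an arithmetic circuit
of low degree and arbitrary depth. Both can be parallelized, but the known ways
of doing so form dense matrices and lose the speed of the sequential algorithm.

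The idea of this paper is to let the parallel algorithm define the questions and
the sequential algorithm compute the answers. The dense matrices of the parallel
algorithm are never formed. The Prover only applies each of them to a few
vectors, and she does so sequentially.

We use the vocabulary of \cite{DK14,DKT15}. A \emph{Prover}, Peggy, announces a
result and then answers random challenges from a \emph{Verifier}, Victor. The
protocol is \emph{perfectly complete} if an honest Peggy with a true result is
always accepted. It is \emph{sound with error $\varepsilon$} if a false result is
accepted with probability at most $\varepsilon$, whatever Peggy's strategy and
computing power.

Two families of such protocols concern us. The first is generic. Goldwasser,
Kalai and Rothblum \cite{GKR} certify a layered circuit of size $N$ and depth
$\Delta$ with $\Delta\polylog N$ communication. The cost of their Prover was
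later lowered to $O(N\log N)$ and to $O(N)$ \cite{CMT,Tha13,Libra}, also for
circuits that are not layered \cite{Virgo}. In all these protocols the
communication grows at least linearly with the depth. A deep circuit of low
degree can first be made shallow \cite{VSBR,MRK}, but this involves products of
$N\times N$ matrices. The resulting Prover is at least quadratic, whatever the
exponent $\omega$ of matrix multiplication. Likewise, matrix powers can be
certified with polylogarithmic communication by a Prover who squares dense
matrices \cite{Tha13}; see also \cite{DKVZ} for generic protocols in linear
algebra. The protocols for bounded space \cite{RRR,CHKX} allow any depth, but
their communication grows with the memory of the computation.

The second family is specific to linear algebra and is surveyed in \cite{Dum18}.
Dumas, Kaltofen and Thom\'e \cite{DKT15} certify the Krylov sequence, despite its
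linear depth, at a constant multiple of its cost. They halve the exponent
recursively and work from both ends, with $A$ and $A^T$. Their certificate
exchanges $O(n\log^2n)$ field elements. With Villard \cite{DKTV}, they reach
$O(n)$ elements and a constant number of rounds for the minimal polynomial and
the determinant.

We start from the halving of \cite{DKT15} and obtain a short communication and a
fast Prover together. Our main result, Theorem~\ref{thm:main}, concerns any
division-free circuit with $N$ gates and a known bound $D$ on its formal degree.
Over a large enough field its value has a certificate of $O(\log(2D)\log^2N)$
elements, computed in $O(N\log(2D)\log^2N)$ operations. Circuits of polynomial
size and degree, which define Valiant's class $\mathsf{VP}$, thus have a
quasi-linear Prover and polylogarithmic communication. As in the basic protocol
of \cite{GKR}, Victor needs access to a low degree extension of the wiring.
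Corollary~\ref{cor:uniform} removes this need when a small Boolean circuit
computes the wiring. Writing $\prec$ for ``is certified by means of'', the chains
of reductions are
\[
\textsc{Circuit}\prec\textsc{TriSolve}\prec\textsc{MatVecMult},
\]
\[
\textsc{Det}\prec\textsc{HankelDet}\prec\textsc{Sequence}\prec\textsc{MatVecMult}.
\]
The second chain brings the extra communication of the black box certificates
down to $O(\log^2n)$. It has a price compared with \cite{DKTV}: we use
$O(\log^2n)$ rounds, Peggy needs $A^T$, and her overhead is not negligible.

We count field operations and operations on indices at unit cost, and memory in
field elements, excluding the workspace of the black box. Polynomials of degree
$n$ are multiplied in $\M(n)=n^{1+o(1)}$ operations. All challenges are public,
uniform and independent in a finite set $\Su\subseteq\F$. A finite field that is
too small can be replaced by an extension, whose operations are then the ones
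counted.

Section~\ref{sec:tools} recalls the elementary reductions that we use.
Section~\ref{sec:krylov} treats the Krylov sequence and Section~\ref{sec:tri}
sparse triangular systems. Section~\ref{sec:circuits} proves the main theorem.
Section~\ref{sec:applis} derives the certificates for the determinant, the rank,
and the minimal and characteristic polynomials. Table~\ref{tab:recap} summarizes
the bounds.

\begin{table}[htb]\centering\small
\begin{tabular}{|l|l|c|c|}
\hline
Problem & Certificate & Extra communication & Prover\\
\hline\hline
Circuit & \cite{GKR,Libra}, layered & $O(\Delta\log N)$ & $O(N)$\\
 & \cite{MRK} then \cite{GKR} & $\polylog(ND)$ & $N^{\omega+o(1)}\polylog(2D)$\\
 & \S\ref{sec:circuits} & $O(\log(2D)\log^2N)$ & $O(N\log(2D)\log^2N)$\\
\hline
Sequence & \cite{DKT15} & $O(n\log^2n)$ & $O(n\mu+n^2)$\\
 & \S\ref{sec:krylov} & $O(\log^2n)$ & $O(n\mu+n^2)$\\
\hline
Determinant & \cite{DKTV} & $O(n)$ & $O(n\mu)+n^{2+o(1)}$\\
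 & \S\ref{sec:applis} & $O(\log^2n)$ & $O(n\mu+n\M(n))$\\
\hline
\end{tabular}
\caption{Bounds over large fields. The circuit has size $N$, depth $\Delta$ and
formal degree $D$, and Victor has access to the extension of its wiring. The
Provers for the determinant are randomized.}\label{tab:recap}
\end{table}

\section{Claims and reductions}\label{sec:tools}
Vectors and matrices are padded with zeros to a dimension $2^\ell\ge2$. An index
$0\le i<2^\ell$ has bits $i_0,\dots,i_{\ell-1}$, least significant first, and
$\delta_i$ is the $i$-th unit vector. For $r,r'\in\F^\ell$ let
\[
\eq(r,r')=\prod_{t<\ell}\bigl(r_tr'_t+(1-r_t)(1-r'_t)\bigr),\qquad
e(r)=\bigl(\eq(r,i)\bigr)_{i<2^\ell}.
\]
The vector $e(r)$ is computed in $O(2^\ell)$ operations, and
$e(r)^Te(r')=\eq(r,r')$ in $O(\ell)$. The \emph{multilinear extension} of a
vector $y$ is $\widehat y(r)=e(r)^Ty$. That of a matrix is
$\widehat M(r,r')=e(r)^TMe(r')$, and arrays with three indices are treated in the
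same way.

\begin{definition}
A \emph{claim} asserts that some quantity, determined by the input and the past
messages, equals a value held by Victor. A \emph{point claim} on $y$ has the form
$\widehat y(r)=c$. A \emph{reduction} is a protocol at the end of which Victor
either rejects or replaces some claims by new ones. If the old claims are true
and Peggy is honest, he does not reject and the new claims are true. If an old
claim is false, then, except with a probability called the \emph{error}, he
rejects or some new claim is false. A reduction has \emph{size} $\kappa$ if it
exchanges $O(\kappa)$ field elements and has error $O(\kappa)/|\Su|$.
\end{definition}

Errors and sizes add up under composition. A reduction to claims that Victor
checks himself is a perfectly complete and sound certificate. Victor does not
have to know the vectors that the intermediate claims are about.

The four reductions below are standard. The first is the sum-check protocol
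\cite{LFKN}, with the Prover of \cite{CTY,Tha13}. The second and third are used in
\cite{CFS,Libra}. The fourth is a form, with vectors in place of points, of the
two-to-one step of \cite{GKR}.

\begin{lemma}[\Sum]\label{lem:sum}
Let $y_1,y_2,y_3\in\F^{2^\ell}$, and let $\Phi$ be a public polynomial of degree
at most $3$. The claim $\sum_i\Phi(y_1[i],y_2[i],y_3[i])=c$ reduces, with size
$\ell$, to point claims on the vectors involved at one common point. Victor does
$O(\ell)$ operations and Peggy, given the vectors, $O(2^\ell)$.
\end{lemma}
\begin{proof}
Let $\varphi=\Phi(\widehat y_1,\widehat y_2,\widehat y_3)$. In round
$t=0,\dots,\ell-1$, Peggy sends the coefficients of
\[
\varphi_t(z)=\sum_{i_{t+1},\dots,i_{\ell-1}\in\{0,1\}}
\varphi(r_0,\dots,r_{t-1},z,i_{t+1},\dots,i_{\ell-1}),
\]
which has degree at most $\deg\Phi$. Victor checks
$\varphi_t(0)+\varphi_t(1)=c$, samples $r_t$ and sets $c=\varphi_t(r_t)$. At the
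end Peggy announces the values $\widehat y_u(r)$, and Victor checks that $\Phi$
maps them to $c$. If $c$ is false, a polynomial passing the check differs from
the true one, so the next $c$ is false except with probability $3/|\Su|$. A false
final $c$ forces a false announced value. Peggy keeps the tables of the
$\widehat y_u(r_0,\dots,r_{t-1},\cdot)$, whose length halves at each round.
\end{proof}

\begin{lemma}[\Merge]
Claims $\lambda_u^Ty=c_u$, for $1\le u\le p$, reduce with size $p+\ell$ to one
point claim on $y$. Victor evaluates each $\widehat\lambda_u$ at one point and
does $O(p+\ell)$ other operations. Peggy, given the vectors, does $O(p2^\ell)$.
\end{lemma}
\begin{proof}
Victor samples $\gamma_1,\dots,\gamma_p$. Let $\lambda=\sum\gamma_u\lambda_u$. If
one claim is false, then $\lambda^Ty=\sum\gamma_uc_u$ is false except with
probability $1/|\Su|$. Apply \Sum{} to it; Victor checks the claim on $\lambda$.
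\end{proof}
In particular, $p$ point claims on $y$ merge into one at a cost of $O(p\ell)$ for
Victor.

\begin{lemma}[\Bil]
The claim $X^TMY=c$ reduces, with size $\ell$, to claims on $\widehat X(r)$,
$\widehat M(r,r')$ and $\widehat Y(r')$. Victor does $O(\ell)$ operations. Peggy
does one product by $M$, one by $M^T$ and $O(2^\ell)$ operations.
\end{lemma}
\begin{proof}
Applied to $X^T(MY)$, \Sum{} gives claims on $\widehat X(r)$ and on
$(M^Te(r))^TY$. Apply \Sum{} again to the latter.
\end{proof}

\begin{lemma}[\Fold]
Claims on some of the numbers $X^TMY$, $X'^TMY$, $X^TMY'$, $X'^TMY'$ reduce, with
size $1$, to one claim on $(X+\alpha X')^TM(Y+\beta Y')$, where $\alpha,\beta$ are
challenges. Two matrices can be treated with the same $\alpha,\beta$.
\end{lemma}
\begin{proof}
Peggy first announces the missing numbers, so that Victor holds four values
$c_{00},c_{10},c_{01},c_{11}$, in the above order, for each matrix. He then
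samples $\alpha,\beta$ and takes the value
$c_{00}+\alpha c_{10}+\beta c_{01}+\alpha\beta c_{11}$. If one of the four values
is false, the discrepancy is a nonzero polynomial of degree at most $2$ in
$(\alpha,\beta)$. It vanishes with probability at most $2/|\Su|$.
\end{proof}

\section{A $\log^2(n)$ certificate for the Krylov sequence}\label{sec:krylov}
\subsection{Halving without checkpoints}
Let $n\ge2$, $\ell=\lceil\log_2n\rceil$, $d=2^k\ge2$, and $s[i]=U^TA^iV$ for
$i<d$. For $\rho\in\F^k$ define
\[
Q_j=A^{2^j},\qquad
P_j=\prod_{t<j}\bigl((1-\rho_t)I+\rho_tQ_t\bigr)
=\sum_{i<2^j}\eq\bigl((\rho_0,\dots,\rho_{j-1}),i\bigr)A^i.
\]
Then $\widehat s(\rho)=U^TP_kV$, $P_0=I$, $Q_0=A$, and
\begin{equation}\label{eq:PQ}
P_{j+1}=(1-\rho_j)P_j+\rho_jQ_jP_j,\qquad Q_{j+1}=Q_jQ_j.
\end{equation}
In \cite{DKT15}, Peggy sends the vector found halfway through the iteration. Here
a sum-check over its coordinates takes its place, as in \cite{Sha92,Tha13}.

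\begin{protocol}\label{pr:krylov}
The claim is $\widehat s(\rho)=c_P$.
\begin{enumerate}
\item Let $X=U$ and $Y=V$. Peggy announces $c_Q=X^TQ_kY$.
\item For $j=k-1,\dots,0$, the current claims being $X^TP_{j+1}Y=c_P$ and
$X^TQ_{j+1}Y=c_Q$:
\begin{enumerate}
\item Peggy announces $c_0=X^TP_jY$ and $c_1=X^TQ_jP_jY$. Victor checks
$c_P=(1-\rho_j)c_0+\rho_jc_1$ and samples $\gamma$.
\item Apply \Sum{} to $(Q_j^TX)^T(P_jY+\gamma Q_jY)=c_1+\gamma c_Q$. This gives
claims on $X^TQ_je(r)$, $e(r)^TP_jY$ and $e(r)^TQ_jY$.
\item Apply \Fold{} to $P_j$ and $Q_j$, with these three claims, the claim
$c_0$, and $X'=Y'=e(r)$. Replace $X$ by $X+\alpha e(r)$, $Y$ by $Y+\beta e(r)$,
and $c_P,c_Q$ by the new values.
\end{enumerate}
\item Victor samples $\gamma$. Apply \Bil{} to
$X^T(\gamma I+A)Y=\gamma c_P+c_Q$.
\end{enumerate}
\end{protocol}

Victor never forms $X$ or $Y$. The differences $X-U$ and $Y-V$ are known
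combinations of $k$ vectors $e(r)$, so he evaluates their extensions in
$O(k\ell)$ operations. Also $\widehat I=\eq$. By subtraction, the last three
claims become point claims on $U$, $A$ and $V$.

\begin{lemma}\label{lem:krylov}
Protocol~\ref{pr:krylov} reduces a point claim on $s$ to one point claim on each
of $U,A,V$, with size $k\ell$. Victor does $O(k\ell)$ operations. Peggy does fewer
than $3d$ products by $A$ or $A^T$ and $O(dn)$ other operations, in memory
$O(n+d)$.
\end{lemma}
\begin{proof}
Completeness follows from \eqref{eq:PQ}. Suppose that $c_P$ or $c_Q$ is false at
the start of a pass and that Victor does not reject. By the check in (a), one of
$c_0,c_1,c_Q$ is false. If it is $c_0$, a false value enters \Fold. Otherwise the
claim in (b) is false except with probability $1/|\Su|$, and then \Sum{} passes a
false value to \Fold, up to its error. So the new $c_P$ or $c_Q$ is false except
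with probability $O(\ell)/|\Su|$. After the loop the claims are $X^TY=c_P$ and
$X^TAY=c_Q$. If one is false, so is their combination in step 3, except with
probability $1/|\Su|$. There are $k$ passes, each of size $\ell$.

In pass $j$, Peggy needs only the five vectors $Q_j^TX$, $Q_jY$, $P_jY$,
$Q_je(r)$ and $P_je(r)$. She iterates $A^T$ on $X$, and $A$ on $Y$ and on $e(r)$,
$2^j$ times each, and accumulates the two images by $P_j$ on the way. This costs
$3\cdot2^j$ products and $O(2^jn)$ operations. The value in step 1 is a dot
product of two vectors of the first pass. With the two products of step 3, the
total is $3(d-1)+2$ products.
\end{proof}

\subsection{Certificate for the sequence}
\begin{theorem}\label{thm:seq}
Let $n,L\ge2$. The first $L$ terms of $(U^TA^iV)_i$ have a perfectly complete
certificate with $O(\log L\log n)$ extra field elements and error
$O(\log L\log n)/|\Su|$. Victor does one product by $A$ and $O(n+L)$ operations.
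Peggy does $O(L)$ products by $A$ or $A^T$ and $O(Ln)$ operations, in memory
$O(n+L)$.
\end{theorem}
\begin{proof}
Take $L\le d=2^k<2L$. After receiving the terms $s'[i]$, Victor samples
$\rho\in\Su^k$. Let $\lambda$ be $e(\rho)$ with the entries of index at least $L$
set to zero. If a term is wrong, then $\sum_{i<L}\eq(\rho,i)(s[i]-s'[i])$ is a
nonzero multilinear polynomial in $\rho$. So the claim
$\lambda^Ts=\sum_{i<L}\lambda[i]s'[i]$ is false except with probability
$k/|\Su|$. Apply \Merge{} and Lemma~\ref{lem:krylov}. Victor checks the claims on
$U$ and $V$, and computes $e(r)^T(Ae(r'))$ for the one on $A$.
\end{proof}

A pass exchanges $4\ell+12$ elements. For the example of \cite{DKT15}, with
$n=253008$ and $506046$ iterations, we have $\ell=18$ and $k=19$. The whole
certificate then has fewer than $2000$ field elements.

\section{Recursive verification of a triangular system}\label{sec:tri}
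In the Krylov sequence the two halves of the computation apply the same matrix.
Forward substitution has no such repetition, and a recursion on each half would
double the number of claims at every level. We avoid this by gathering all the
subproblems of one level in a single block diagonal matrix.

Let $N=2^\ell$, and let $J\in\F^{N\times N}$ be strictly lower triangular, given
by a list of $O(N)$ entries. Define
\begin{equation}\label{eq:mask}
\pi_j(g,h)=g_j(1-h_j)\prod_{t>j}\eq(g_t,h_t),\qquad
E_j[g,h]=\pi_j(g,h)\,J[g,h].
\end{equation}
Thus $\pi_j(g,h)=1$ if $g>h$ and $j$ is the highest bit where they differ, and
$\pi_j(g,h)=0$ otherwise. Hence $J=E_0+\dots+E_{\ell-1}$. Let
\[
T_j=(I-E_0-\dots-E_{j-1})^{-1},\qquad\text{so that}\qquad
T_0=I,\quad T_\ell=(I-J)^{-1}.
\]
The classical inversion by blocks then reads
\begin{equation}\label{eq:T}
T_{j+1}=T_j+T_jE_jT_j.
\end{equation}
Indeed, $T_j$ is block diagonal with blocks of dimension $2^j$, so it only links
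indices with the same bit $j$. The nonzero rows of $E_j$ have bit $j$ equal to
$1$, and its nonzero columns have bit $j$ equal to $0$. Therefore
$E_jT_jE_j=0$, and
$(T_j^{-1}-E_j)(T_j+T_jE_jT_j)=I-E_jT_jE_jT_j=I$.

\begin{protocol}\label{pr:tri}
The claim is $U^T(I-J)^{-1}V=c$. Let $X=U$ and $Y=V$.
\begin{enumerate}
\item For $j=\ell-1,\dots,0$, the current claim being $X^TT_{j+1}Y=c$:
\begin{enumerate}
\item Peggy announces $c_0=X^TT_jY$.
\item Apply \Bil{} to $(T_j^TX)^TE_j(T_jY)=c-c_0$. This gives claims on
$X^TT_je(r)$, $e(r')^TT_jY$ and $\widehat E_j(r,r')$. The last one is set aside.
\item Apply \Fold{} to $T_j$, with the other two claims, the claim $c_0$,
$X'=e(r')$ and $Y'=e(r)$. Replace $X$ by $X+\alpha e(r')$, $Y$ by
$Y+\beta e(r)$, and $c$ by the new value.
\end{enumerate}
\item Apply \Sum{} to $X^TY=c$. Victor turns the claims on $X,Y$ into claims on
$U,V$ by subtraction, as in Protocol~\ref{pr:krylov}.
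\end{enumerate}
\end{protocol}

\begin{lemma}\label{lem:tri}
Protocol~\ref{pr:tri} reduces its claim to one point claim on each of
$U$, $V$, $E_0,\dots,E_{\ell-1}$, with size $\ell^2$. Victor does $O(\ell^2)$
operations and Peggy $O(N\ell)$.
\end{lemma}
\begin{proof}
Completeness follows from \eqref{eq:T}. By the same identity, if $c$ is false,
then $c_0$ or the claim in (b) is false. Up to the errors of \Bil{} and \Fold,
Victor then rejects, or the claim set aside is false, or the new $c$ is false.
There are $\ell$ passes, each of size $\ell$.

In one pass Peggy applies $T_j^T$ to $X$, applies $T_j$ to $Y$ and $e(r)$, and
applies $E_j$ and $E_j^T$ once each. The blocks of $T_j$ may be dense, but
$T_j^{-1}$ is unit triangular with $O(N)$ entries. Each of these products
therefore costs $O(N)$, by substitution.
\end{proof}

\section{Certificate for circuits of low degree}\label{sec:circuits}
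\subsection{Degree, order and Newton's iteration}
\begin{definition}
A \emph{circuit} has gates $0,\dots,N-1$, with $N=2^\ell$, one of which is the
output. The first $m$ gates are the \emph{leaves}: gate $0$ holds $1$ and the
others hold the input. Any other gate $g$ has predecessors $h,i<g$. It is either
a \emph{product}, $x_g=x_hx_i$, or \emph{linear}, $x_g=a_gx_h+a'_gx_i$ with
constants $a_g,a'_g\in\F$.

The \emph{formal degree} is $1$ at a leaf. It is the maximum of the degrees of
the predecessors at a linear gate, and their sum at a product. The \emph{order}
is $0$ at a leaf. At another gate it is the maximum of the orders of the
predecessors, plus one if the gate is a product and these orders are equal. The
degree and order of the circuit are those of its output.
\end{definition}

By induction $2^{\ord(g)}\le\deg(g)$. The order is also at most the largest
number of products on a path. It is $0$ for a linear program. It is at most $1$
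for an algebraic branching program, where one factor of each product is a linear
combination of leaves.

The \emph{wiring} is the array $W$ defined as follows. A product contributes $1$
to $W[g,h,i]$. A linear gate contributes $a_g$ to $W[g,h,0]$ and $a'_g$ to
$W[g,i,0]$. So $W$ has at most $2N$ nonzero entries. Let $b\in\F^N$ hold the
values of the leaves, followed by zeros, and let
\[
B(x,y)_g=\sum_{h,i}W[g,h,i]\,x_hy_i.
\]
The vector $x^*$ of all gate values satisfies $x^*=b+B(x^*,x^*)$. Newton's
iteration for this equation starts from $x^{(0)}=\delta_0$ and maps $x=x^{(k)}$ to
\begin{equation}\label{eq:newton}
x^{(k+1)}=(I-J)^{-1}\bigl(b-B(x,x)\bigr),\quad
J[g,h]=\sum_i\bigl(W[g,h,i]+W[g,i,h]\bigr)x_i.
\end{equation}
Here $Jy=B(y,x)+B(x,y)$. The matrix $J$ is strictly lower triangular with at most
$4N$ nonzero entries, so one step costs $O(N)$ operations.

The order is a Strahler number. The next lemma is the version for circuits of
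the link between such numbers and Newton's iteration that Esparza, Kiefer and
Luttenberger established over semirings \cite{EKL}.

\begin{lemma}\label{lem:newton}
We have $x^{(k)}_g=x^*_g$ whenever $g=0$ or $\ord(g)<k$.
\end{lemma}
\begin{proof}
This holds for $k=0$. Assume it for $k$, and put $x=x^{(k)}$, $\epsilon=x^*-x$ and
$\epsilon'=x^*-x^{(k+1)}$. Bilinearity gives
$B(x^*,x^*)=Jx^*-B(x,x)+B(\epsilon,\epsilon)$. Together with \eqref{eq:newton},
this yields $\epsilon'=J\epsilon'+B(\epsilon,\epsilon)$, that is,
\[
\epsilon'_g=\sum_{h,i}W[g,h,i]\,
\bigl(\epsilon'_hx_i+x_h\epsilon'_i+\epsilon_h\epsilon_i\bigr).
\]
We show by induction on $g$ that $\epsilon'_g=0$ if $\ord(g)\le k$. For a leaf
every term vanishes. Otherwise let $W[g,h,i]\ne0$. Then $h$ and $i$ are smaller
than $g$ and have order at most $k$, so $\epsilon'_h=\epsilon'_i=0$. If $g$ is
linear, then $i=0$ and $\epsilon_i=0$. If $g$ is a product, then $h$ and $i$
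cannot both have order $k$, so $\epsilon_h=0$ or $\epsilon_i=0$.
\end{proof}

\subsection{Certificate for one Newton step}
Call an array $\Omega$ \emph{separable} if
$\Omega[g,h,i]=\prod_{t<\ell}\omega_t[g_t,h_t,i_t]$ for public
$2\times2\times2$ arrays $\omega_t$. Its extension is the product of the
$\widehat\omega_t$, and is evaluated in $O(\ell)$ operations. A \emph{wiring claim
with $p$ terms} asserts the value of
\[
\langle W,\Omega\rangle=\sum_{g,h,i}W[g,h,i]\,\Omega[g,h,i],
\]
where $\Omega$ is a public linear combination of $p$ separable arrays.

\begin{lemma}\label{lem:step}
A point claim on $x^{(k+1)}$ reduces, with size $\ell^2$, to one point claim on
$x^{(k)}$, one point claim on $b$, and two wiring claims with $O(\ell)$ terms.
Victor does $O(\ell^2)$ operations and Peggy, given $x^{(k)}$, $O(N\ell)$.
\end{lemma}
\begin{proof}
Let $x=x^{(k)}$. By \eqref{eq:newton}, a claim at the point $\rho$ is a claim on
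$U^T(I-J)^{-1}V$ with $U=e(\rho)$ and $V=b-B(x,x)$. Apply Lemma~\ref{lem:tri}.
Victor checks the resulting claim on $U$ himself.

Let $\rho'$ be the point of the claim on $V$. Peggy announces
$\widehat b(\rho')$, which is the point claim on $b$. By subtraction there remains
a claim on $e(\rho')^TB(x,x)=x^TMx$, where
$M[h,i]=\sum_g\eq(\rho',g)W[g,h,i]$ has $O(N)$ nonzero entries. \Bil{} reduces it
to two point claims on $x$ and a claim on
$\widehat M(r,r')=\widehat W(\rho',r,r')$. This is a wiring claim with one term.

The claim on $E_j$, at a point $(r^{(j)},r'^{(j)})$, is a claim on $w_j^Tx$, where
\[
w_j[i]=\sum_{g,h}\pi_j(g,h)\eq(r^{(j)},g)\eq(r'^{(j)},h)
\bigl(W[g,h,i]+W[g,i,h]\bigr).
\]
Victor samples $\gamma_0,\dots,\gamma_{\ell-1}$ and combines these claims into one
on $w^Tx$, with $w=\sum\gamma_jw_j$. The error is $1/|\Su|$. Then \Sum{} gives a
third point claim on $x$ and a claim on $\widehat w(r'')$. By \eqref{eq:mask}, the
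array
\[
\pi_j(g,h)\eq(r^{(j)},g)\eq(r'^{(j)},h)\eq(r'',i)
\]
is separable, and so is the array obtained by exchanging $h$ and $i$. The claim
on $\widehat w(r'')$ is therefore a wiring claim with $2\ell$ terms. Finally,
\Merge{} turns the three claims on $x$ into one.

Peggy obtains $J$, $V$, $M$ and each $w_j$ by one pass over the entries of $W$,
in $O(N)$ operations. The other costs are those of the lemmas used.
\end{proof}

The wiring claims are settled together, with the sparse Prover of \cite{CMT}.

\begin{lemma}\label{lem:wiring}
Wiring claims with $p$ terms in total reduce, with size $p+\ell$, to one point
claim on $W$. Victor does $O(p\ell)$ operations and Peggy $O(Np\ell)$.
\end{lemma}
\begin{proof}
A random linear combination leaves one claim on $\langle W,\Omega\rangle$, with
error $1/|\Su|$. Apply \Sum{} to it, with the $3\ell$ variables in the order
$g_0,h_0,i_0,g_1,\dots$. Victor checks the claim on $\Omega$ in $O(p\ell)$
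operations.

Peggy cannot afford tables of length $N^3$. But the polynomial of round $u$, after
challenges $r_{<u}$, equals
\[
\sum_{v:\,W[v]\ne0}W[v]\,\eq(r_{<u},v_{<u})\,\eq(z,v_u)\,
\widehat\Omega(r_{<u},z,v_{>u}),
\]
where $v$ ranges over at most $2N$ strings of $3\ell$ bits. The factor
$\eq(r_{<u},v_{<u})$ is updated in $O(1)$ operations per round. Each separable
term of $\widehat\Omega$ is a product of three parts. The triples of variables
before the current one give a factor that does not depend on $v$. The current
triple gives a factor of cost $O(1)$. The later triples give a factor that does
not depend on the challenges. Peggy tabulates these last factors beforehand, for
all $v$, all terms and all positions, in $O(Np\ell)$ operations. Each of the
$3\ell$ rounds then costs $O(Np)$.
\end{proof}

\subsection{The main theorem}
\begin{theorem}\label{thm:main}
Consider a circuit with $N$ gates and $m$ leaves, of any depth, and a public
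integer $\sigma$ larger than its order. If the formal degree is at most $D$, one
can take $\sigma=\lfloor\log_2D\rfloor+1$. The value of the circuit has a perfectly
complete interactive certificate such that:
\begin{itemize}
\item $O(\sigma\log^2N)$ field elements are exchanged, and the error is
$O(\sigma\log^2N)/|\Su|$;
\item Peggy does $O(\sigma N\log^2N)$ operations;
\item Victor does $O(m+\sigma\log^2N)$ operations and one evaluation of
$\widehat W$.
\end{itemize}
\end{theorem}
\begin{proof}
Peggy computes $x^{(1)},\dots,x^{(\sigma)}$ in $O(\sigma N)$ operations. By
Lemma~\ref{lem:newton}, the value of the circuit is a coordinate of
$x^{(\sigma)}$. Her announcement is thus a point claim on $x^{(\sigma)}$, at a
Boolean point.

Apply Lemma~\ref{lem:step} $\sigma$ times. Victor checks the final claim on
$x^{(0)}=\delta_0$. The $\sigma$ claims on $b$ are merged into one. He checks it in
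$O(m+\ell)$ operations: $b$ vanishes beyond its first $m$ entries, so the bits
$t\ge\lceil\log_2m\rceil$ only contribute a common factor $\prod(1-r_t)$. The
wiring claims have $O(\sigma\ell)$ terms in total. Lemma~\ref{lem:wiring} reduces
them to one value of $\widehat W$. Adding up the sizes and costs gives the stated
bounds.
\end{proof}

The point where $\widehat W$ is evaluated consists of challenges only. As in
\cite{CTY}, Victor may draw it in advance and keep it secret until it is needed.
He can then compute this value in a single pass over the gates of an arbitrary
circuit, storing $O(\log N)$ field elements.

\subsection{Uniform circuits}
Suppose that the constants $a_g,a'_g$ lie in $\{0,1,-1\}$; other constants can be
supplied as leaves. A \emph{descriptor} is a Boolean circuit of fan-in two that
maps the bits of $g$ to the bits of its predecessors $h(g),i(g)$, to a flag $f_g$
marking the products, and to $a_g,a'_g$, each written as a difference of two bits.
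We set $a_g=a'_g=0$ if $g$ is not linear.

\begin{corollary}\label{cor:uniform}
In Theorem~\ref{thm:main}, suppose that the circuit has a public descriptor of size
$\nu\ge\log_2N$. The evaluation of $\widehat W$ can then be delegated. This adds
$O(\nu\log N)$ to the communication and to Victor's work, $O(\nu\log N)/|\Su|$ to
the error, and $O(\nu N)$ to Peggy's work.

In particular, if $\nu$ and $\log D$ are polylogarithmic in $N$, then the
communication is $\polylog N$, Victor does $O(m)+\polylog N$ operations in all, and
Peggy does $N\polylog N$. A set $\Su$ of polylogarithmic cardinality gives error
$1/3$.
\end{corollary}
\begin{proof}
We have $\widehat W(r,r',r'')=\sum_g\psi(g)$, where
\begin{align*}
\psi(g)=\eq(r,g)\Bigl(&f_g\eq(r',h(g))\eq(r'',i(g))\\
&+\bigl(a_g\eq(r',h(g))+a'_g\eq(r',i(g))\bigr)\eq(r'',0)\Bigr).
\end{align*}
This is a data-parallel computation in the sense of \cite{Tha13}, and we recall
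the argument. Write the Boolean gates with $xy$ and $1-x$. Then $\psi(g)$ is
computed from the bits of $g$ by a public arithmetic program of $O(\nu)$ steps.
Each step defines a vector in $\F^N$, the list of its values for all $g$.

\Sum{} reduces the claim on $\sum_g\psi(g)$ to a point claim on the last vector.
Go through the steps backwards, and merge the pending claims on the vector $y$ of
the current step. If $y[g]=\phi(y'[g],y''[g])$, with $\phi$ a product or a linear
form, apply \Sum{} to
$\widehat y(\rho)=\sum_g\eq(\rho,g)\,\phi(y'[g],y''[g])$. Victor checks the claim
on $e(\rho)$, and the claims on $y'$ and $y''$ become pending. This creates $O(\nu)$
claims in all. Each one adds $O(\ell)$ to the size and to Victor's work, and $O(N)$
to Peggy's. In the end the claims concern constant vectors and the vectors
$(g_t)_g$. Their extensions are the constants and $\rho_t$, so Victor checks them.
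\end{proof}

As an example, fix a context-free grammar in Chomsky normal form with weights in
$\F$. The usual dynamic program for the total weight of the parse trees of a word
of length $n$ has $O(n^3)$ gates, depth $\Omega(n)$ and degree $O(n)$. Label its
gates by the length of the subword, its position, the rule and the split point.
Predecessors are then found by additions and comparisons. So this program is
certified with $n^3\polylog n$ operations for Peggy, $O(n)$ for Victor, and
polylogarithmic communication.

The degree in these statements is the formal one. A circuit that reaches a
polynomial of low degree through cancellations may have to be homogenized first,
which increases its size.

\section{Certificate for the determinant, the rank, the minimal and the
characteristic polynomials}\label{sec:applis}
In \cite{DKT15}, Victor receives the sequence and runs the Euclidean algorithm on
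it. We must avoid sending the sequence, and the Euclidean algorithm is not a
division-free circuit of low degree. We therefore certify Hankel determinants of a
sequence that Victor never sees. Only Lemma~\ref{lem:krylov} and
Section~\ref{sec:tools} are used, which keeps Peggy's memory linear.

In this section $n\ge2$ and $|\Su|\ge4n^2$. We fix $q\ne0$ such that $q^k\ne1$ for
$1\le k\le n$. At most $1+n(n+1)/2$ elements fail this condition. Peggy finds $q$
by sampling in $\Su$, and Victor checks it in $O(n)$ operations. We also use the
classical fact that if a sequence $s$ has a minimal polynomial of degree $m$, then
$(s[i+j])_{0\le i,j<m}$ is nonsingular.

\subsection{\textsc{HankelDet}}
Kaltofen and Pan \cite{KP91} parallelize Wiedemann's algorithm by applying
Newton's identities to a Toeplitz matrix. We use a $q$-difference equation in their
place. It needs only two Krylov sequences and holds in every characteristic.

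\begin{lemma}\label{lem:q}
Let $1\le m\le n$ and $C[i,j]=q^j\tau_{i-j}$ for $0\le i,j\le m$. Let
$F[k]=\delta_0^TC^k\delta_0$ and $G[k]=\delta_m^TC^k\delta_m$. Define the strictly
lower triangular matrix
\[
K[k,j]=\frac{F[k-j]-q^jG[k-j]}{q^k-1},\qquad 0\le j<k\le m.
\]
Then
$\sum_{i\ge0}\delta_m^TK^i\delta_0=(-1)^mq^{m(m-1)/2}\det(\tau_{i-j})_{0\le i,j<m}$.
\end{lemma}
\begin{proof}
Let $C'$ be the leading $m\times m$ block of $C$, and let
$\chi(z)=\det(I-zC')=\sum c_kz^k$. The trailing $m\times m$ block of $C$ is $qC'$.
Cramer's rule for the first and last diagonal entries of $(I-zC)^{-1}$ gives
\[
\sum_kF[k]z^k=\frac{\chi(qz)}{\det(I-zC)},\qquad
\sum_kG[k]z^k=\frac{\chi(z)}{\det(I-zC)}.
\]
Hence $\chi(qz)\sum G[k]z^k=\chi(z)\sum F[k]z^k$. As $F[0]=G[0]=1$, the coefficient
of $z^k$ gives
\[
(q^k-1)c_k=\sum_{j<k}\bigl(F[k-j]-q^jG[k-j]\bigr)c_j.
\]
With $c_0=1$, this says that $c=\delta_0+Kc$. Since $K^{m+1}=0$, we get
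$c=\sum_iK^i\delta_0$. Finally $c_m=(-1)^m\det C'$, which is the stated value.
\end{proof}

\begin{lemma}\label{lem:toep}
Let $y$ have length $O(m)$. Let $\theta\in\F$, an integer $0\le o=O(m)$ and indices
$k_1,k_2$ of $y$ be public. For $0\le i,j\le m$, let $M[i,j]=\theta^jy[o+i-j]$ if
$k_1\le o+i-j\le k_2$, and $M[i,j]=0$ otherwise. A point claim on $M$ reduces to
one on $y$ with size $\log(2m)$. Victor does $O(\log(2m))$ operations, and Peggy
does $O(m^2)$ in memory $O(m)$.
\end{lemma}
\begin{proof}
We have $\widehat M(r,r')=\lambda^Ty$ for a vector $\lambda$ that Peggy computes by
running over all pairs $(i,j)$. To apply \Merge, Victor needs
\[
\widehat\lambda(\rho)=\sum\eq(r,i)\,\eq(r',j)\,\theta^j\eq(\rho,k),
\]
summed over the triples with $i+o=j+k$, $i\le m$, $j\le m$ and $k_1\le k\le k_2$.
The summand is a product over the bit positions, because
$\theta^j=\prod_t(\theta^{2^t})^{j_t}$. The constraints can be tested from the least
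significant bit upwards with a bounded number of states: two carries and the current
outcome of four comparisons. As in \cite{HR18}, Victor keeps one partial sum for
each state, and spends $O(1)$ operations per bit position.
\end{proof}

\begin{lemma}\label{lem:hankel}
Let $1\le m\le n$ and $u\in\{0,1\}$, and let $y$ have length $O(m)$, at least $2m$.
A claim on $\det(y[u+i+j])_{0\le i,j<m}$ reduces to one point claim on $y$, with
size $\log^2(2m)$. Victor does $O(m)$ operations. Given $y$, Peggy computes the
determinant and her messages in $O(m\M(m))$ operations and memory $O(m)$.
\end{lemma}
\begin{proof}
Use Lemma~\ref{lem:q} with $\tau_k=y[u+m-1+k]$ for $|k|<m$ and $\tau_{\pm m}=0$. The
Toeplitz matrix is the Hankel matrix with its columns reversed. So the claim,
multiplied by the nonzero constant $(-1)^m(-q)^{m(m-1)/2}$, is a claim on
$\sum_{i<d}\delta_m^TK^i\delta_0$, where $d$ is the least power of two above $m$.
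We reduce it in four steps. Victor checks all claims on unit vectors himself.
\begin{enumerate}
\item \Sum{} and Lemma~\ref{lem:krylov} reduce it to a claim on $\widehat K(r,r')$.
\item Let $K'$ be the matrix of the numerators of $K$. Let
$\lambda[k]=\eq(r,k)/(q^k-1)$ for $1\le k\le m$, and $\lambda[k]=0$ otherwise. Then
$\widehat K(r,r')=\lambda^T(K'e(r'))$. Victor computes $\lambda$ in $O(m)$
operations. \Merge{} gives a point claim on $K'e(r')$, which is a point claim on
$K'$.
\item The matrix $K'$ is the difference of two matrices as in Lemma~\ref{lem:toep},
built on the first $d$ terms of $F$ and of $G$. Peggy announces the values of their
two extensions, and Victor checks the difference. That lemma then gives a point
claim on $F$ and one on $G$.
\item Lemma~\ref{lem:krylov} reduces these to two point claims on $C$.
Lemma~\ref{lem:toep} reduces those to two point claims on $y$, which are merged.
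\end{enumerate}
The matrices $C$ and $K$ are built from a bounded number of Toeplitz and diagonal
matrices. They and their transposes are applied in $O(\M(m))$ operations and memory
$O(m)$, and Peggy applies them $O(m)$ times.
\end{proof}

\subsection{\textsc{Det} and \textsc{CharPoly}}
We need a preconditioner with a short description. Let $\Gamma(\xi,\eta)$ be the
$n\times n$ matrix with $\eta$ on the diagonal, $-1$ on the superdiagonal, $\xi$ in
the lower left corner and zeros elsewhere. Its determinant is $\eta^n+\xi$. By
\cite[Lemma~1]{DKTV}, if $A$ is nonsingular and $\xi,\eta$ are indeterminates, then
the characteristic polynomial of $A\Gamma(\xi,\eta)$ is irreducible over
$\F(\xi,\eta)$.

\begin{theorem}\label{thm:det}
Let $A\in\F^{n\times n}$ and $|\Su|\ge4n^2$. The determinant of $A$ has a perfectly
complete certificate with $O(\log^2n)$ field elements and error $O(n^2)/|\Su|$.
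Victor does one product by $A$ and $O(n)$ operations. Peggy does an expected $O(n)$
products by $A$ or $A^T$ and $O(n\M(n))$ operations, in memory $O(n)$.

The same bounds hold for the characteristic polynomial, not counting its computation
and its transmission.
\end{theorem}
\begin{proof}
Let $A'=A\Gamma(\xi,\eta)$, $s[i]=\delta_0^TA'^i\delta_0$, and
$H_u=(s[u+i+j])_{0\le i,j<n}$. Let $R$ have the rows $\delta_0^TA'^i$ and $R'$ the
columns $A'^j\delta_0$, for $i,j<n$. Then $H_0=RR'$ and $H_1=RA'R'$, so
\begin{equation}\label{eq:det}
\det H_1=(\eta^n+\xi)\det A\,\det H_0.
\end{equation}
Suppose that $A$ is nonsingular. Over $\F(\xi,\eta)$, the minimal polynomial of $s$
divides an irreducible polynomial of degree $n$, and it is not $1$ because
$s[0]=1$. So $\det H_0\ne0$. Hence $\det H_1$ is a nonzero polynomial in
$(\xi,\eta)$. Its degree is at most $n^2$, since $s[i]$ has degree at most $i$.

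Let $c$ be the announced determinant. If $c=0$, then Victor samples $\xi,\eta$, and
the new claim is $\det H_1=0$. This claim is true if $A$ is singular. Otherwise it
is false except with probability $n^2/|\Su|$.

If $c\ne0$, then Peggy samples $\xi,\eta$ until $\det H_1\ne0$, which takes fewer
than two trials on average. She sends them with $h=\det H_0$. Victor checks that
$(\eta^n+\xi)h\ne0$. The new claims are $\det H_0=h$ and
$\det H_1=(\eta^n+\xi)ch$. If both are true, then $c=\det A$ by \eqref{eq:det}.

In both cases, Lemma~\ref{lem:hankel} and \Merge{} leave one point claim on the
first $d$ terms of $s$, where $d$ is the power of two with $2n\le d<4n$.
Lemma~\ref{lem:krylov} reduces it to one point claim on $A'$ and two on $\delta_0$.
Victor checks them with one product by $A$ and $O(n)$ operations.

For the characteristic polynomial we use the reduction of \cite{DK14}. Peggy sends a
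monic polynomial $f$ of degree $n$. Victor samples $\lambda$, and they certify
$\det(\lambda I-A)=f(\lambda)$. This adds at most $n/|\Su|$ to the error.
\end{proof}

\subsection{\textsc{MinPoly}}
\begin{theorem}
The bounds of Theorem~\ref{thm:det} hold for the minimal polynomial of $A$, not
counting its computation and its transmission, except that Victor does two products
by $A$.
\end{theorem}
\begin{proof}
Let $f=\sum f_iz^i$ be the announced polynomial, monic of degree $1\le m\le n$. Let
$U=(\xi^i)_{i<n}$, $V=(\eta^i)_{i<n}$ and $s[i]=U^TA^iV$.

First Victor samples $\xi,\eta$. The claim $\sum f_is[i]=0$ is certified by \Merge{}
and Lemma~\ref{lem:krylov}. If $f(A)\ne0$, this claim is false except with
probability $2n/|\Su|$. Then Peggy chooses a new pair $\xi,\eta$ and certifies a
nonzero value of $\det(s[i+j])_{0\le i,j<m}$, by Lemmas~\ref{lem:hankel}
and~\ref{lem:krylov}. This shows that $V,\dots,A^{m-1}V$ are independent. Together,
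the two facts prove that $f$ is the minimal polynomial.

It remains to see that an honest Peggy finds such a pair. Let $p$ be an irreducible
factor of $f$. Then $(f/p)(A)\ne0$, so $U^T(f/p)(A)V$ is a nonzero polynomial in
$(\xi,\eta)$, of degree less than $2n$. There are at most $n$ such factors. With
probability at least $1-2n^2/|\Su|\ge1/2$, none of these polynomials vanishes. Then
$s$ has minimal polynomial $f$, and the Hankel determinant is nonzero.
\end{proof}

\subsection{\textsc{Rank}}
\begin{theorem}
The bounds of Theorem~\ref{thm:det} hold for the rank of $A$, not counting its
computation, except that Victor does at most two products by $A$ and $O(\M(n))$
operations.
\end{theorem}
\begin{proof}
We use the $k\times n$ matrices $R_k(\xi)[i,j]=(q^i\xi)^j$ of Forbes and Shpilka
\cite{FS12}. Let $Z$ be an $n\times k$ matrix of rank $k$ over an extension of $\F$.
Then $\det(R_k(\xi)Z)$ is a nonzero polynomial in $\xi$. Indeed, after column
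operations, the columns of $Z$ are the coefficients of monic polynomials $p_j$ of
distinct degrees $d_j<n$. The coefficient of $\xi^{\sum d_j}$ in
$\det(p_j(q^i\xi))$ is the Vandermonde determinant of the distinct elements
$q^{d_j}$.

Let $A_k=R_k(\xi)AR_k(\eta)^T$. If $A$ has rank less than $k$, then $\det A_k=0$.
Otherwise $R_k(\xi)A$ has rank $k$ over $\F(\xi)$ by the above. Applying the same
fact to its transpose shows that $\det A_k$ is a nonzero polynomial in $(\xi,\eta)$.
Its degree is less than $2n^2$.

Let $k$ be the announced rank, with $0\le k\le n$. If $k>0$, Peggy samples $\xi,\eta$
until $\det A_k\ne0$, and certifies this nonzero value. If $k<n$, Victor samples a
new pair, and Peggy certifies $\det A_{k+1}=0$. This adds at most $2n^2/|\Su|$ to the
error. Both certificates are given by Theorem~\ref{thm:det}, or by a direct product
in dimension one. Finally, $ij=\binom{i+j}2-\binom i2-\binom j2$ shows that $R_k(\xi)$
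is a Hankel matrix between two diagonal matrices. It and its transpose are therefore
applied in $O(\M(n))$ operations.
\end{proof}

\end{document}
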